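# A Short Regret Proof for Multi-Objective Neural Bandits with Random Scalarization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective neural bandits model sequential decisions with several nonlinear rewards. Cheng et al. [2025] introduced the algorithm MONeural-UCB for this problem and stated a regret bound of order $\widetilde O(m\tilde d\sqrt T)$, for $m$ objectives, horizon $T$ and effective dimension $\tilde d$. The established route to such bounds rests on long imported results about wide ReLU networks. We give a short proof that imports none of them and keeps the width polynomial in all parameters, including the depth. It yields the sharper rate $\widetilde O(\tilde d\sqrt{mT})$. The printed theorem understates the dependence on the norm of the rewards. We prove it with the correct dependence and show by an example that the correction is necessary.

## 1 Introduction

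In a multi-armed bandit, a learner sees the reward of only the arm it plays, so it must pay for information with regret. In a multi-objective bandit the reward is a vector, and a scalarization function expresses which trade-offs the user prefers. MONeural-UCB [Cheng *et al.*, 2025] fits one neural network to each objective and plays the arm whose upper confidence bounds have the best randomly scalarized value. Its regret guarantee, Theorem 2 of that paper, is our subject.

Scalarization adds little difficulty to the analysis. The difficulty is to show that a deep ReLU network trained by gradient descent gives valid confidence bounds. The standard argument [Zhou *et al.*, 2020] imports three results from deep learning theory and then compares the algorithm, quantity by quantity, with a linear model frozen at initialization. The proceedings text of Cheng et al. does not contain its appendix, so this standard argument is our point of comparison.

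Our contributions are as follows.

- We prove everything needed about the network in one lemma. A single bound on sparse bilinear forms controls the forward pass, the backward pass and the error in the kernel limit. Bernstein's inequality is the only concentration tool in this lemma.
- We remove the frozen model. The gradients stored by the algorithm serve as the features, and one linear recursion both keeps training near initialization and gives the confidence bound. Gradient descent need not converge.
- The resulting bound saves a factor $\sqrt m$ in the leading term and a logarithm in the number of gradient steps.

| Ingredient | [Zhou *et al.*, 2020] | This work |
|---|---|---|
| Kernel at initialization | imported from [Arora *et al.*, 2019] | proved in Lemma 1 |
| Gradient stability | imported from [Allen-Zhu *et al.*, 2019] | proved in Lemma 1 |
| Linearization | imported from [Cao and Gu, 2019] | one integration |
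| Design matrices per network | two, with comparison estimates | one |
| Width corrections in the exploration factor | three | none |

Table 1: **Comparison of the ingredients of the two proofs.**

## 2 Related Work

### 2.1 Neural Bandits

Zhou et al. [2020] combined the self-normalized and elliptical potential bounds for linear bandits [Abbasi-Yadkori *et al.*, 2011] with the neural tangent kernel (NTK). We keep both bounds, as well as their idea of interpolating the rewards by the initial gradients. Zhang et al. [2021] and Hwang et al. [2023] carried their argument over to Thompson sampling and combinatorial actions. Xu et al. [2022] used the predictability of learned features in an algorithm that explores only in the last layer. We use it for the full gradient, together with the classical view of early stopping as regularization [Yao *et al.*, 2007].

Our network lemma also builds on known ideas. Nets of sparse vectors and the counting of flipped ReLUs come from Allen-Zhu et al. [2019]. Our simplification is to fix one sparsity level and run both passes in the associated norm. The layerwise treatment of correlations follows Cho and Saul [2009] and Daniely et al. [2016]. Replacing Gaussian quadratic forms by traces, layer by layer, appears in [Fan and Wang, 2020; Xu and Zhu, 2024]; see also [Terjék and González-Sánchez, 2025].

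### 2.2 Multi-Objective Bandits

Drugan and Nowé [2013] studied multi-objective bandits under Pareto and scalarized criteria. Paria et al. [2019] analyzed random monotone Lipschitz scalarizations in Bayesian optimization. Our last step, from coordinatewise confidence bounds to scalarized regret, is their argument.

## 3 Problem Setting

**Model:** There are $T$ rounds and $K$ arms. The contexts $\mathbf x_{t,a}\in\mathbb R^d$ are fixed in advance and revealed round by round. We also list them as $\mathbf x_1,\dots,\mathbf x_{TK}$.

**Rewards:** Playing $a_t$ returns $r^i_t=h^i(\mathbf x_{t,a_t})+\xi^i_t$ for each $i\in[m]$, where $0\le h^i\le1$ on the contexts. Given everything that precedes this reward, $\xi_t^i$ is centered and $\nu$-sub-Gaussian, with $\nu>0$. Write $\boldsymbol h=(h^1,\dots,h^m)$.

**Performance Metric:** Round $t$ begins with a draw $\boldsymbol\lambda_t\sim p(\boldsymbol\lambda)$, which selects a scalarization function.

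**Assumption 1.** *Each $\mathcal S_{\boldsymbol\lambda}:\mathbb R^m\to\mathbb R$ is nondecreasing in every coordinate and $L_{\boldsymbol\lambda}$-Lipschitz in the Euclidean norm.*

The pseudo regret is
$$\mathcal R_T=\sum_{t=1}^T\Big[\max_{a}\mathcal S_{\boldsymbol\lambda_t}(\boldsymbol h(\mathbf x_{t,a}))-\mathcal S_{\boldsymbol\lambda_t}(\boldsymbol h(\mathbf x_{t,a_t}))\Big].$$
Put $C_{\mathcal S}=(T^{-1}\sum_tL_{\boldsymbol\lambda_t}^2)^{1/2}\le\sup_{\boldsymbol\lambda}L_{\boldsymbol\lambda}$. Trivially $\mathcal R_T\le C_{\mathcal S}\sqrt m\,T$.

**Reward Approximation:** Each objective has its own network of depth $L\ge2$ and even width $M$,
$$f(\mathbf x;\boldsymbol\theta)=\sqrt M\,\mathbf W_L\sigma(\mathbf W_{L-1}\cdots\sigma(\mathbf W_1\mathbf x)),\qquad\sigma(z)=\max\{z,0\}.$$
The vector $\boldsymbol\theta$ lists all weights, and $\boldsymbol g=\nabla_{\boldsymbol\theta}f$ is computed by backpropagation with $\sigma'(0)=0$. Unmarked norms are Euclidean or spectral, and $\|\mathbf v\|_{\mathbf A}^2=\mathbf v^\top\mathbf A\mathbf v$.

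## 4 Multi-objective Neural UCB (MONeural-UCB)

### 4.1 Learning Algorithm

The layers of each network are initialized independently. For $l<L$, the matrix $\mathbf W_l$ is block diagonal with two copies of one block, whose entries are independent $\mathcal N(0,4/M)$. The row $\mathbf W_L$ consists of $M/2$ independent $\mathcal N(0,2/M)$ entries followed by their negatives. Call the result $\boldsymbol\theta_0^i$, and set $\mathbf U_0^i=\kappa\mathbf I$.

**Algorithm 1** (MONeural-UCB [Cheng *et al.*, 2025]). In round $t$:

1. For every arm and objective, compute
$$u^i_{t,a}=f(\mathbf x_{t,a};\boldsymbol\theta^i_{t-1})+\gamma_{t-1}\big\|\boldsymbol g(\mathbf x_{t,a};\boldsymbol\theta^i_{t-1})/\sqrt M\big\|_{(\mathbf U^i_{t-1})^{-1}}.$$
2. Play $a_t\in\arg\max_a\mathcal S_{\boldsymbol\lambda_t}(\boldsymbol u_{t,a})$.
3. Put $\boldsymbol\psi^i_t=\boldsymbol g(\mathbf x_{t,a_t};\boldsymbol\theta^i_{t-1})/\sqrt M$ and $\mathbf U^i_t=\mathbf U^i_{t-1}+\boldsymbol\psi^i_t\boldsymbol\psi_t^{i\top}$.
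4. Obtain $\boldsymbol\theta^i_t$ by $J$ gradient steps of size $\eta$ on
$$\frac12\sum_{\tau\le t}\big(f(\mathbf x_{\tau,a_\tau};\boldsymbol\theta)-r^i_\tau\big)^2+\frac{M\kappa}2\|\boldsymbol\theta-\boldsymbol\theta^i_0\|^2.$$

The proceedings text specifies neither the starting point in step 4 nor $\gamma_t$. We start from $\boldsymbol\theta_0^i$, as Zhou et al. [2020] do, and give $\gamma_t$ in Theorem 1.

### 4.2 Theoretical Analysis

For standard normal $Y,Z$ with correlation $\rho$, put [Cho and Saul, 2009]
$$F(\rho)=2\mathbb E[\sigma(Y)\sigma(Z)]=\frac{\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)}\pi,\qquad\dot F(\rho)=2\mathbb P(Y>0,Z>0)=1-\frac{\arccos\rho}\pi.$$
Here $\dot F\in[0,1]$ is the derivative of $F$, so $F$ is 1-Lipschitz. Also $F(1)=1$ and $|\dot F(\rho)-\dot F(\rho')|\le|\rho-\rho'|^{1/2}$.

**Definition 1.** *For unit contexts, let $\widetilde{\mathbf H}^{(1)}=\boldsymbol\Sigma^{(1)}$ be their Gram matrix. With all operations entrywise, let*
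$$\boldsymbol\Sigma^{(l+1)}=F(\boldsymbol\Sigma^{(l)}),\qquad\widetilde{\mathbf H}^{(l+1)}=\widetilde{\mathbf H}^{(l)}\circ\dot F(\boldsymbol\Sigma^{(l)})+\boldsymbol\Sigma^{(l+1)}.$$
*Write $\widetilde{\mathbf H}=\widetilde{\mathbf H}^{(L)}$. The NTK matrix is $\mathbf H=(\widetilde{\mathbf H}+\boldsymbol\Sigma^{(L)})/2$.*

The diagonal entries of $\widetilde{\mathbf H}$ equal $L$. Since $\boldsymbol\Sigma^{(l)}$ and $\dot F(\boldsymbol\Sigma^{(l)})$ are Gram matrices, the Schur product theorem gives $0\preceq\boldsymbol\Sigma^{(L)}\preceq\widetilde{\mathbf H}$. Hence
$$\mathbf H\preceq\widetilde{\mathbf H}\preceq2\mathbf H.\tag1$$

**Definition 2.** *Let $\Gamma=\log\det(\mathbf I+\mathbf H/\kappa)$. The effective dimension is $\tilde d=\Gamma/\log(1+TK/\kappa)$.*

We have $\tilde d\ge1$, because $\det(\mathbf I+\mathbf H/\kappa)\ge1+\operatorname{tr}\mathbf H/\kappa$.

**Assumption 2.** *Every context is a unit vector with two equal halves, and $\mathbf H\succeq\lambda_0\mathbf I$ for some $\lambda_0>0$.*

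**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $\delta\in(0,1)$, $\mathbf h^i=(h^i(\mathbf x_j))_{j\le TK}$ and $S=\max_i\sqrt{2\mathbf h^{i\top}\mathbf H^{-1}\mathbf h^i}$. Run MONeural-UCB with*
$$\kappa\ge2L,\qquad\eta=\tfrac12(TML+M\kappa)^{-1},\qquad J\ge TL/\kappa,$$
$$\gamma_t=\nu\max_i\sqrt{\log\det(\mathbf U^i_t/\kappa)+2\log(3m/\delta)}+2\sqrt\kappa S,$$
*and $M\ge\mathrm{poly}(T,L,K,\kappa,\lambda_0^{-1},\nu,\log(m/\delta))$, as specified in (3). Put $\bar\gamma=\nu\sqrt{3\Gamma+2\log(6mT/\delta)}+2\sqrt\kappa S$. With probability at least $1-\delta$,*
$$\mathcal R_T\le2C_{\mathcal S}\sqrt m\big(\bar\gamma\sqrt{6\Gamma T}+1\big)=\widetilde O\Big(\sqrt{m\tilde dT}\sqrt{\max\{\tilde d,\kappa S^2\}}\Big),\tag2$$
*where $\widetilde O$ hides logarithms, $\nu$ and $C_{\mathcal S}$.*

Appendices A and B contain the whole proof.

**Remark 1.** *Cheng et al. print $\max\{m\tilde d,S\}$ under the last root. Their Remark 1, like Zhou et al., treats the second entry as $\mathbf h^{i\top}\mathbf H^{-1}\mathbf h^i$, which is of order $S^2$, and suppresses $\kappa$. Bound (2) implies the theorem in this sense. Taken literally, the printed bound would give $\widetilde O(T^{3/4})$ on the following instances with $\kappa$ fixed. It is therefore false, however $\gamma_t$ is chosen.*

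**Proposition 1.** *There is $c>0$ with the following property. Whenever $4\le\kappa\le cT$, some noiseless instance with $m=1$ and $K=L=2$ satisfies Assumptions 1 and 2, $\tilde d\le4$ and $\kappa S^2\le4T$. On this instance, for $\eta\le\frac12(TML+M\kappa)^{-1}$, $\eta M\kappa J\ge1/c$ and any $\gamma_t\ge0$, we have $\mathcal R_T\ge cT$ with probability tending to one as $M\to\infty$ with $\eta M$ and $J$ fixed.*

Appendix C proves this proposition. It plays no part in the proof of Theorem 1.

**Remark 2.** *Our conditions cover those of Cheng et al. with their constants $C_1=1/2$ and $C_2=2$, once two misprints are repaired. First, their step size has $TL$ where their Theorem 3 and Zhou et al. have $TML$. Second, their value*
$$J=\frac{2TL}\kappa\log\frac{\kappa S}{\sqrt T(\kappa+C_3TL)}$$
*is negative when $S\le\sqrt T/2$. Its absolute value is then at least $TL/\kappa$, and for $S>\sqrt T/2$ the bound is trivial. On the instances of Proposition 1, the absolute value is at least $(2T/\kappa)\log(2C_3T)$, so the proposition applies for large $T$. Finally, their bound is trivial for $m\ge T$, so the $\log m$ in our width is no restriction.*

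**Remark 3.** *To average over the weights and the noise when $L_{\boldsymbol\lambda}$ is bounded, take $\delta=1/T$. The failure event then adds at most $\sqrt m\sup L_{\boldsymbol\lambda}$ to $\mathbb E\mathcal R_T$. Cheng et al. write the reward vector inside $\mathcal S_{\boldsymbol\lambda}$, and we read it as its mean, as the name pseudo regret suggests. For linear scalarizations the two readings agree in expectation. In general the algorithm targets only the means. For example, with $\mathcal S=\min$ and independent standard normal noise, the two readings rank the mean vectors $(0.5,0.5)$ and $(0.49,1)$ in opposite orders.*

## 5 Conclusions

The regret bound for MONeural-UCB follows from one lemma about a random network and one linear recursion for training. Working with sparse vectors of a fixed size shortens the first part. Working with the algorithm's own design matrix shortens the second.

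**Limitation and future work.** We chose exponents for ease of checking, so our width polynomial has higher degree than those of earlier analyses. We do not treat the Thompson sampling variant of Cheng et al. Lemma 2 does not depend on how arms are selected and may be useful there.

## References

[Abbasi-Yadkori *et al.*, 2011] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NeurIPS*, 2011.

[Allen-Zhu *et al.*, 2019] Z. Allen-Zhu, Y. Li, and Z. Song. A convergence theory for deep learning via over-parameterization. In *ICML*, 2019.

[Arora *et al.*, 2019] S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, and R. Wang. On exact computation with an infinitely wide neural net. In *NeurIPS*, 2019.

[Cao and Gu, 2019] Y. Cao and Q. Gu. Generalization bounds of stochastic gradient descent for wide and deep neural networks. In *NeurIPS*, 2019.

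[Cheng *et al.*, 2025] J. Cheng, B. Xue, C. Lu, Z. Cui, and Q. Zhang. Multi-objective neural bandits with random scalarization. In *IJCAI*, pages 4914–4922, 2025.

[Cho and Saul, 2009] Y. Cho and L. Saul. Kernel methods for deep learning. In *NeurIPS*, 2009.

[Daniely *et al.*, 2016] A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. In *NeurIPS*, 2016.

[Drugan and Nowé, 2013] M. Drugan and A. Nowé. Designing multi-objective multi-armed bandits algorithms: A study. In *IJCNN*, 2013.

[Fan and Wang, 2020] Z. Fan and Z. Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. In *NeurIPS*, 2020.

[Hwang *et al.*, 2023] T. Hwang, K. Chai, and M. Oh. Combinatorial neural bandits. In *ICML*, 2023.

[Paria *et al.*, 2019] B. Paria, K. Kandasamy, and B. Póczos. A flexible framework for multi-objective Bayesian optimization using random scalarizations. In *UAI*, 2019.

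[Terjék and González-Sánchez, 2025] D. Terjék and D. González-Sánchez. MLPs at the EOC: Concentration of the NTK. arXiv:2501.14724, 2025.

[Vershynin, 2018] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[Xu and Zhu, 2024] J. Xu and H. Zhu. Overparametrized multi-layer neural networks: Uniform concentration of neural tangent kernel and convergence of stochastic gradient descent. *JMLR*, 25(94):1–83, 2024.

[Xu *et al.*, 2022] P. Xu, Z. Wen, H. Zhao, and Q. Gu. Neural contextual bandits with deep representation and shallow exploration. In *ICLR*, 2022.

[Yao *et al.*, 2007] Y. Yao, L. Rosasco, and A. Caponnetto. On early stopping in gradient descent learning. *Constructive Approximation*, 26:289–315, 2007.

[Zhang *et al.*, 2021] W. Zhang, D. Zhou, L. Li, and Q. Gu. Neural Thompson sampling. In *ICLR*, 2021.

[Zhou *et al.*, 2020] D. Zhou, L. Li, and Q. Gu. Neural contextual bandits with UCB-based exploration. In *ICML*, 2020.

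## Appendix A: Proof of Theorem 1

Use the coordinates $\mathbf w=\sqrt M(\boldsymbol\theta-\boldsymbol\theta_0)$. Write $f(\mathbf x;\mathbf w)$ for the output and $\boldsymbol\phi(\mathbf x;\mathbf w)=\boldsymbol g/\sqrt M$ for its gradient in $\mathbf w$. The regularizer becomes $\kappa\|\mathbf w\|^2/2$, and the step size becomes $\alpha=\eta M=1/(2TL+2\kappa)$.

**Lemma 1.** *There is an absolute constant $C$ with the following property. Let $R\ge1$, $\varepsilon,\delta\in(0,1)$ and $M\ge C(L^2/\varepsilon)^{32}(R^2+\log(TK/\delta))$. With probability at least $1-\delta$, for all $j,k\in[TK]$ and all $\|\mathbf w\|,\|\mathbf w'\|\le R$,*
$$\|\boldsymbol\phi(\mathbf x_j;\mathbf w)-\boldsymbol\phi(\mathbf x_j;\mathbf w')\|\le\varepsilon,\qquad\big|\langle\boldsymbol\phi(\mathbf x_j;\mathbf w),\boldsymbol\phi(\mathbf x_k;\mathbf w')\rangle-\widetilde{\mathbf H}_{jk}\big|\le\varepsilon.$$

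Appendix B proves this lemma. We apply it with
$$R=\bar\gamma+1,\qquad\varepsilon=\min\Big\{\frac1{7T^2R},\frac{\lambda_0}{2TK}\Big\},\qquad M\ge C\Big(\frac{L^2}\varepsilon\Big)^{32}\Big(R^2+\log\frac{3mTK}\delta\Big).\tag3$$
This width is polynomial, since $\Gamma\le\operatorname{tr}\mathbf H/\kappa\le TK$ and $S^2\le2TK/\lambda_0$. Below, "the ball" means $\{\|\mathbf w\|\le R\}$.

### A.1 The Good Event

Fix an objective and drop its index. Put $\boldsymbol\zeta_t=\sum_{\tau\le t}\xi_\tau\boldsymbol\psi_\tau$. We recall the argument of Abbasi-Yadkori et al. [2011]. Since $\boldsymbol\psi_\tau$ is determined before $\xi_\tau$, the process $\exp(\langle\mathbf v,\boldsymbol\zeta_t\rangle/\nu-\frac12\sum_{\tau\le t}\langle\mathbf v,\boldsymbol\psi_\tau\rangle^2)$ is a supermartingale for each $\mathbf v$. So is its average over $\mathbf v\sim\mathcal N(0,\mathbf I/\kappa)$, which equals
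$$\det(\mathbf U_t/\kappa)^{-1/2}\exp\big(\|\boldsymbol\zeta_t\|^2_{\mathbf U_t^{-1}}/(2\nu^2)\big).$$
A nonnegative supermartingale starting at 1 ever exceeds $3m/\delta$ with probability at most $\delta/(3m)$. Outside that event,
$$\|\boldsymbol\zeta_t\|_{\mathbf U_t^{-1}}+2\sqrt\kappa S\le\gamma_t\quad\text{for all }t.\tag4$$
Also $\mathbb P(|\xi_t|>R)\le\delta/(3mT)$. So, with probability at least $1-\delta$, every objective satisfies (4), $\max_t|\xi_t|\le R$ and the conclusion of Lemma 1. The rest of the proof is deterministic on this event.

Lemma 1 has three consequences. First, $\|\boldsymbol\phi\|^2\le L+\varepsilon\le2L\le\kappa$ on the ball.

Second, choose one point of the ball for each context. Let $\boldsymbol\Phi$ have the corresponding $TK$ gradients as columns. Then $\|\boldsymbol\Phi^\top\boldsymbol\Phi-\widetilde{\mathbf H}\|\le TK\varepsilon\le\lambda_0/2$, and (1) gives
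$$\mathbf H/2\preceq\boldsymbol\Phi^\top\boldsymbol\Phi\preceq3\mathbf H.\tag5$$
Choosing every point to be $\mathbf 0$, put $\mathbf w^*=\boldsymbol\Phi(\boldsymbol\Phi^\top\boldsymbol\Phi)^{-1}\mathbf h$. Then $h(\mathbf x)=\langle\boldsymbol\phi(\mathbf x;\mathbf 0),\mathbf w^*\rangle$ for every context, and $\|\mathbf w^*\|\le S\le R$.

Third, $f(\mathbf x;\mathbf 0)=0$ by the symmetry of the initialization, so $f(\mathbf x;\mathbf w)=\int_0^1\langle\boldsymbol\phi(\mathbf x;z\mathbf w),\mathbf w\rangle\,dz$. The kinks of $\sigma$ do no harm: the preactivations are piecewise polynomial in $z$, so the activation pattern is constant between finitely many breakpoints. For $\mathbf w,\mathbf w'$ in the ball, it follows that
$$\big|f(\mathbf x;\mathbf w)-h(\mathbf x)-\langle\boldsymbol\phi(\mathbf x;\mathbf w'),\mathbf w-\mathbf w^*\rangle\big|\le2\varepsilon R.\tag6$$

### A.2 The Confidence Bound

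**Lemma 2.** *On the good event, for $0\le t\le T$, the trained parameter $\mathbf w_t$ lies in the ball, $\log\det(\mathbf U_t/\kappa)\le3\Gamma$, and every context satisfies*
$$|f(\mathbf x;\mathbf w_t)-h(\mathbf x)|\le\gamma_t\|\boldsymbol\phi(\mathbf x;\mathbf w_t)\|_{\mathbf U_t^{-1}}+1/T.$$

*Proof.* We use induction on $t$, for all objectives together. The case $t=0$ is included, because training on no data returns $\mathbf 0$. Write $\mathbf U=\mathbf U_t$ and $\boldsymbol\zeta=\boldsymbol\zeta_t$.

By induction, $\boldsymbol\psi_1,\dots,\boldsymbol\psi_t$ are gradients at points of the ball, so they are columns of some $\boldsymbol\Phi$ as in (5). Hence
$$\log\det(\mathbf U/\kappa)\le\log\det(\mathbf I+\boldsymbol\Phi^\top\boldsymbol\Phi/\kappa)\le\log\det(\mathbf I+3\mathbf H/\kappa)\le3\Gamma.$$
In particular $\gamma_t\le\bar\gamma$.

Let $\mathbf w$ lie in the ball. In the gradient of the loss, replace the $\tau$-th residual by $\langle\boldsymbol\psi_\tau,\mathbf w-\mathbf w^*\rangle-\xi_\tau$. By (6), this changes the $\tau$-th term by at most $2\varepsilon R\sqrt\kappa$. Next replace the $\tau$-th network gradient by $\boldsymbol\psi_\tau$, which changes the term by at most $(2R\sqrt\kappa+R)\varepsilon$. The gradient of the loss is therefore
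$$\mathbf U(\mathbf w-\hat{\mathbf w})+\mathbf e,\qquad\hat{\mathbf w}=\mathbf w^*+\mathbf U^{-1}(\boldsymbol\zeta-\kappa\mathbf w^*),\qquad\|\mathbf e\|\le5T\varepsilon R\sqrt\kappa.$$
Since $\mathbf U\succeq\kappa\mathbf I\succeq\mathbf I$, (4) gives $\|\hat{\mathbf w}\|\le S+\|\boldsymbol\zeta\|_{\mathbf U^{-1}}\le\bar\gamma$.

Put $\mathbf P=\mathbf I-\alpha\mathbf U$. As $\mathbf U\preceq(\kappa+2TL)\mathbf I$, we have $0\preceq\mathbf P\preceq(1-\alpha\kappa)\mathbf I$. If the iterates before the $j$-th lie in the ball, unrolling gradient descent and summing a geometric series gives
$$\mathbf w^{(j)}=(\mathbf I-\mathbf P^j)\hat{\mathbf w}+\mathbf d_j,\qquad\|\mathbf d_j\|\le5T\varepsilon R/\sqrt\kappa\le1.\tag7$$
Then $\|\mathbf w^{(j)}\|\le\bar\gamma+1=R$. So all iterates lie in the ball, and at $j=J$,
$$\mathbf w_t-\mathbf w^*-\mathbf d_J=-\mathbf P^J\mathbf w^*+(\mathbf I-\mathbf P^J)\mathbf U^{-1}(\boldsymbol\zeta-\kappa\mathbf w^*).$$

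We bound the right side in the $\mathbf U$-norm. Since $J\ge\max\{1,TL/\kappa\}$, we have $\alpha J\ge1/(4\kappa)$, so
$$\|\mathbf P^J\mathbf w^*\|_{\mathbf U}^2\le S^2\sup_{v\ge0}ve^{-2\alpha Jv}=\frac{S^2}{2e\alpha J}\le\kappa S^2.$$
Since $\mathbf P$ commutes with $\mathbf U$, the second term has $\mathbf U$-norm at most $\|\boldsymbol\zeta\|_{\mathbf U^{-1}}+\sqrt\kappa S$. By (4), the total is at most $\gamma_t$. With $\boldsymbol\phi=\boldsymbol\phi(\mathbf x;\mathbf w_t)$, (6) and Cauchy–Schwarz now give
$$|f(\mathbf x;\mathbf w_t)-h(\mathbf x)|\le\gamma_t\|\boldsymbol\phi\|_{\mathbf U^{-1}}+5T\varepsilon R+2\varepsilon R\le\gamma_t\|\boldsymbol\phi\|_{\mathbf U^{-1}}+1/T.\qquad\square$$

### A.3 The Regret

Let $\beta_t^i=\|\boldsymbol\psi^i_t\|_{(\mathbf U^i_{t-1})^{-1}}$, which is at most 1. We have $z\le2\log(1+z)$ on $[0,1]$, and $\det\mathbf U^i_t=(1+(\beta^i_t)^2)\det\mathbf U^i_{t-1}$. Therefore
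$$\sum_t\|\boldsymbol\beta_t\|^2\le2\sum_i\log\det(\mathbf U^i_T/\kappa)\le6m\Gamma.$$
By Lemma 2, $h^i(\mathbf x_{t,a})\le u^i_{t,a}+1/T$ for every arm, and $|u^i_{t,a_t}-h^i(\mathbf x_{t,a_t})|\le2\bar\gamma\beta^i_t+1/T$. Assumption 1 and the choice of $a_t$ give
$$\max_a\mathcal S_{\boldsymbol\lambda_t}(\boldsymbol h(\mathbf x_{t,a}))\le\mathcal S_{\boldsymbol\lambda_t}(\boldsymbol u_{t,a_t})+L_{\boldsymbol\lambda_t}\frac{\sqrt m}T\le\mathcal S_{\boldsymbol\lambda_t}(\boldsymbol h(\mathbf x_{t,a_t}))+2L_{\boldsymbol\lambda_t}\Big(\bar\gamma\|\boldsymbol\beta_t\|+\frac{\sqrt m}T\Big).$$
Summing over $t$ and applying Cauchy–Schwarz proves (2). $\square$

## Appendix B: Proof of Lemma 1

Put $n=M/2$ and $\mu=c_0\varepsilon^2/L^4$, where $c_0$ is a small absolute constant. Thus $L\mu$ is as small as we wish. For a constant $C'$ as large as we wish, the hypothesis gives
$$M\ge C'\mu^{-16}(R^2+\log(TK/\delta)).\tag8$$

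Let $s=\lfloor\mu^3M\rfloor\ge\mu^3M/2$. Call a vector *sparse* if it has at most $s$ nonzero entries. Let $\|\mathbf v\|_{(s)}$ be the largest Euclidean norm of $s$ coordinates of $\mathbf v$. This is a norm.

For a context $\mathbf x$, define the forward pass at initialization by
$$\mathbf a_0=\mathbf x,\qquad\mathbf z_l=\mathbf W_l\mathbf a_{l-1},\qquad\mathbf D_l=\operatorname{diag}(\mathbb 1\{\mathbf z_l>0\}),\qquad\mathbf a_l=\mathbf D_l\mathbf z_l\qquad(1\le l<L).$$
For $1\le k<l\le L$, put
$$\mathbf B_{l,k}=\mathbf W_l\mathbf D_{l-1}\mathbf W_{l-1}\cdots\mathbf D_{k+1}\mathbf W_{k+1},\qquad\mathbf b_k=\mathbf B_{L,k}^\top,\qquad\mathbf y_k=\mathbf D_k\mathbf b_k,\qquad\mathbf y_L=1,$$
where $\mathbf B_{k+1,k}=\mathbf W_{k+1}$. Then $\mathbf b_k=\mathbf W_{k+1}^\top\mathbf y_{k+1}$, and $\boldsymbol\phi(\mathbf x;\mathbf 0)$ consists of the blocks $\mathbf y_k\mathbf a_{k-1}^\top$ for $k\in[L]$. Hats denote the same objects for a second context $\hat{\mathbf x}$, possibly equal to $\mathbf x$. We write $\Sigma^{(l)}$ for the entry of $\boldsymbol\Sigma^{(l)}$ at this pair.

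We use two textbook facts [Vershynin, 2018, Sections 2.8, 4.2 and 4.4].

- **Bernstein's inequality.** If $X_1,\dots,X_n$ are independent with $\mathbb Ee^{|X_r|/10}\le2$, and $0<\Delta\le1$, then their average is within $\Delta$ of its mean except with probability $2e^{-c\Delta^2n}$. Here $c\in(0,1/32]$ is absolute.
- **Nets.** The unit sphere of $\mathbb R^s$ has a $1/4$-net of size at most $9^s$. The norm of a bilinear form is at most twice its largest absolute value on a pair of such nets.

After normalization, each summand below is bounded in absolute value by 2 or by a convex combination of variables $2Y^2$ with $Y$ standard normal. So Bernstein's inequality applies.

### B.1 The Network at Initialization

**Lemma 3.** *With probability at least $1-\delta$, the following hold for all contexts $\mathbf x,\hat{\mathbf x}$.*

*(a) $|\mathbf u^\top\mathbf B_{l,k}\mathbf v|\le\mu\|\mathbf u\|\|\mathbf v\|$ for all $k<l\le L$ and all sparse $\mathbf u,\mathbf v$. When $l=L$, $\mathbf u$ is a scalar.*

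*(b) $|\langle\mathbf a_{l-1},\hat{\mathbf a}_{l-1}\rangle-\Sigma^{(l)}|\le\mu$ for $l\le L$.*

*(c) Any $s$ coordinates of $\mathbf z_l$ have Euclidean norm greater than $\mu^6$, for $l<L$.*

*(d) $\big|\langle\mathbf y_k,\hat{\mathbf y}_k\rangle-\prod_{j=k}^{L-1}\dot F(\Sigma^{(j)})\big|\le34L\mu$ for $k\le L$.*

We first record what (a) implies. Every $\mathbf v\in\mathbb R^M$ is a sum of at most $4\mu^{-3}$ sparse vectors with disjoint supports. So if $\mathbf B$ is $\mathbf B_{l,k}$ or its transpose, with $l<L$, then
$$\|\mathbf v\|\le2\mu^{-3/2}\|\mathbf v\|_{(s)},\qquad\|\mathbf B\mathbf v\|_{(s)}\le\begin{cases}\mu\|\mathbf v\|&\text{for sparse }\mathbf v,\\2\mu^{-1/2}\|\mathbf v\|&\text{for all }\mathbf v.\end{cases}\tag9$$
In particular $\|\mathbf B\|\le4\mu^{-2}$. The case $l=L$ of (a) says that $\|\mathbf b_k\|_{(s)}\le\mu$.

*Proof.* Reveal the layers in order. Each estimate for a layer is conditional on the earlier ones. The block of a hidden layer has rows $\sqrt{2/n}\,\mathbf g_r^\top$ for $r\in[n]$, and $\mathbf W_L=(\mathbf g^\top,-\mathbf g^\top)/\sqrt n$, where these vectors are independent standard Gaussians. Every $\mathbf a_l$ has two equal halves.

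(a) Let $j<L$, let $\mathbf v=(\mathbf v^1,\mathbf v^2)$ be determined by the layers before $j$, and let $\bar{\mathbf a}$ be one half of $\mathbf a_{j-1}$. Then
$$\|\mathbf D_j\mathbf W_j\mathbf v\|^2=\frac1n\sum_{r}2\cdot\mathbb 1\{\langle\mathbf g_r,\bar{\mathbf a}\rangle>0\}\big(\langle\mathbf g_r,\mathbf v^1\rangle^2+\langle\mathbf g_r,\mathbf v^2\rangle^2\big).$$
By the symmetry $\mathbf g_r\mapsto-\mathbf g_r$, the mean is at most $\|\mathbf v\|^2$. So the value is at most $(1+\mu)\|\mathbf v\|^2$, except with probability $2e^{-c\mu^2n}$.

Now fix unit vectors $\mathbf u,\mathbf v$, and apply this to the successive factors of $\mathbf B_{l,k}\mathbf v$. The vector entering $\mathbf W_l$ has squared norm at most $(1+\mu)^L\le2$. Given that vector, $\mathbf u^\top\mathbf B_{l,k}\mathbf v$ is a centered Gaussian of variance at most $4/n$. Hence
$$\mathbb P(|\mathbf u^\top\mathbf B_{l,k}\mathbf v|>\mu/2)\le2Le^{-c\mu^2n}.$$
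Take a $1/4$-net on each support of size $s$. The total number of points is at most
$$(9eM/s)^s\le\exp\big(\mu^3M\log(18e/\mu^3)\big)\le e^{c\mu^2n/4}.$$
A union bound over pairs of points proves (a) for given $\mathbf x,k,l$, except with probability $2Le^{-c\mu^2n/2}$.

All remaining uses of Bernstein's inequality have $\Delta=\mu^5$. We add up their failure probabilities at the end.

(b) Let $\rho_l$ be the cosine of the angle between $\mathbf a_{l-1}$ and $\hat{\mathbf a}_{l-1}$, and put $p_l=\operatorname{tr}(\mathbf D_l\hat{\mathbf D}_l)/n$. For $l<L$, Bernstein's inequality gives
$$\bigg|\frac{\langle\mathbf a_l,\hat{\mathbf a}_l\rangle}{\|\mathbf a_{l-1}\|\|\hat{\mathbf a}_{l-1}\|}-F(\rho_l)\bigg|\le\Delta,\qquad|p_l-\dot F(\rho_l)|\le\Delta.$$
The case $\hat{\mathbf x}=\mathbf x$ shows that each layer multiplies the squared norm by a factor in $[1-\Delta,1+\Delta]$. Hence $|\|\mathbf a_l\|^2-1|\le2L\Delta$, so the next cosine is defined, and $|\rho_{l+1}-F(\rho_l)|\le2\Delta$. Since $F$ is 1-Lipschitz, $|\rho_l-\Sigma^{(l)}|\le2L\Delta$. This proves (b), as $4L\Delta\le\mu$. It also gives
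$$|p_l-\dot F(\Sigma^{(l)})|\le\Delta+\sqrt{2L\Delta}\le\mu.\tag{10}$$

(c) The vector $\mathbf z_l$ consists of two copies of $n$ independent centered Gaussians of variance $\|\mathbf a_{l-1}\|^2/n\ge1/M$. Each has absolute value at most $\mu^4/\sqrt M$ with probability at most $\mu^4$. By Bernstein's inequality, at most $(\mu^4+\Delta)M\le s/2$ coordinates are this small. Any $s$ coordinates thus have squared norm at least $s\mu^8/(2M)\ge\mu^{11}/4>\mu^{12}$.

(d) The case $k=L$ is trivial, so fix $k<L$. Define
$$\mathbf Q_k=\mathbf I,\qquad\mathbf A_l=\mathbf D_l\mathbf Q_l\hat{\mathbf D}_l,\qquad\mathbf Q_{l+1}=\mathbf W_{l+1}\mathbf A_l\mathbf W_{l+1}^\top\qquad(k\le l<L).$$
For $l>k$ we have $\mathbf Q_l=\mathbf B_{l,k}\mathbf D_k\hat{\mathbf D}_k\hat{\mathbf B}_{l,k}^\top$. Thus $\mathbf Q_L=\langle\mathbf y_k,\hat{\mathbf y}_k\rangle$, and $\|\mathbf A_l\|\le16\mu^{-4}$ when (a) holds.

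The matrix $\mathbf A_l$ is independent of $\mathbf W_{l+1}$ and is block diagonal with two equal blocks $\mathbf A$. Every diagonal entry of $\mathbf Q_{l+1}$ has the form $(2/n)\mathbf g^\top\mathbf A\mathbf g$, including when $l+1=L$. Diagonalize the symmetric part of $\mathbf A$ and apply Bernstein's inequality. Each such entry is then within $\Delta\|\mathbf A_l\|\le16\mu$ of
$$\frac{\operatorname{tr}\mathbf A_l}n=\frac1n\sum_{r=1}^M(\mathbf D_l\hat{\mathbf D}_l)_{rr}(\mathbf Q_l)_{rr}.$$
Let $e_l$ be the largest distance of a diagonal entry of $\mathbf Q_l$ from $\prod_{j=k}^{l-1}\dot F(\Sigma^{(j)})$. The weights in the last sum add up to $p_l$, so (10) gives $e_{l+1}\le(1+\mu)e_l+17\mu$. As $e_k=0$, we get $e_L\le34L\mu$.

The total failure probability is $O\big((TK)^2L^3Me^{-c\mu^{10}n}\big)$, which is at most $\delta$ by (8). $\square$

### B.2 The Network in the Ball

Assume the conclusions of Lemma 3, and let $\|\mathbf w\|\le R$. Primes denote quantities computed at $\mathbf w$. By (8), the matrices $\mathbf E_l=\mathbf W'_l-\mathbf W_l$ have norm at most $R/\sqrt M\le\mu^8$. In both passes, the error splits into tiny terms caused by the $\mathbf E_l$ and sparse terms caused by flipped ReLUs. By (9), the sparse terms are contracted by the factor $\mu$.

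**Forward pass.** We show by induction that $\|\mathbf z'_l-\mathbf z_l\|_{(s)}\le\mu^6$ for $l<L$.

Suppose this holds at layer $k$. At a coordinate where $\mathbf D'_k$ and $\mathbf D_k$ differ, the entries of $\mathbf z_k$ and $\mathbf z'_k$ are both at most their difference in absolute value. By (c), there are fewer than $s$ such coordinates. So $(\mathbf D'_k-\mathbf D_k)\mathbf z'_k$ is sparse and has norm at most $\mu^6$. By (9) and (b), we also have $\|\mathbf a'_k-\mathbf a_k\|\le\|\mathbf z'_k-\mathbf z_k\|\le\mu$ and $\|\mathbf a'_k\|\le2$.

Unroll the identities
$$\mathbf z'_l-\mathbf z_l=\mathbf E_l\mathbf a'_{l-1}+\mathbf W_l(\mathbf a'_{l-1}-\mathbf a_{l-1}),\qquad\mathbf a'_k-\mathbf a_k=\mathbf D_k(\mathbf z'_k-\mathbf z_k)+(\mathbf D'_k-\mathbf D_k)\mathbf z'_k$$
to obtain
$$\mathbf z'_l-\mathbf z_l=\mathbf E_l\mathbf a'_{l-1}+\sum_{1\le k<l}\mathbf B_{l,k}\big[\mathbf D_k\mathbf E_k\mathbf a'_{k-1}+(\mathbf D'_k-\mathbf D_k)\mathbf z'_k\big].$$
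If the claim holds for all $k<l$, then (9) gives
$$\|\mathbf z'_l-\mathbf z_l\|_{(s)}\le2\mu^8+L(4\mu^{15/2}+\mu^7)\le\mu^6.$$

**Backward pass.** We show by downward induction that $\|\mathbf b'_k-\mathbf b_k\|_{(s)}\le3L\mu^2$ for $k<L$.

If this holds at layer $l$, then $\|\mathbf b'_l\|_{(s)}\le2\mu$. So $(\mathbf D'_l-\mathbf D_l)\mathbf b'_l$ is sparse with norm at most $2\mu$, and $\|\mathbf y'_l\|\le4\mu^{-1/2}$. The last bound also holds for $\mathbf y'_L=1$. The same unrolling, transposed, gives
$$\mathbf b'_k-\mathbf b_k=\mathbf E_{k+1}^\top\mathbf y'_{k+1}+\sum_{k<l<L}\mathbf B_{l,k}^\top\big[\mathbf D_l\mathbf E_{l+1}^\top\mathbf y'_{l+1}+(\mathbf D'_l-\mathbf D_l)\mathbf b'_l\big].$$
If the claim holds for all $l$ with $k<l<L$, then (9) gives
$$\|\mathbf b'_k-\mathbf b_k\|_{(s)}\le4\mu^{15/2}+L(8\mu^7+2\mu^2)\le3L\mu^2.$$

**Conclusion.** By (9), $\|\mathbf y_k\|\le2\mu^{-1/2}$ and
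$$\|\mathbf y'_k-\mathbf y_k\|\le\|\mathbf b'_k-\mathbf b_k\|+2\mu\le7L\sqrt\mu\qquad(k<L).$$
Each block $\mathbf y_k\mathbf a_{k-1}^\top$ therefore moves by at most $2\cdot7L\sqrt\mu+2\mu^{-1/2}\cdot\mu\le16L\sqrt\mu$ in Frobenius norm. For small $c_0$,
$$\|\boldsymbol\phi(\mathbf x;\mathbf w)-\boldsymbol\phi(\mathbf x;\mathbf 0)\|\le16L^{3/2}\sqrt\mu\le\frac\varepsilon{8\sqrt L}.\tag{11}$$
This proves the first assertion of Lemma 1.

For the second, compare
$$\langle\boldsymbol\phi(\mathbf x;\mathbf 0),\boldsymbol\phi(\hat{\mathbf x};\mathbf 0)\rangle=\sum_{k=1}^L\langle\mathbf a_{k-1},\hat{\mathbf a}_{k-1}\rangle\langle\mathbf y_k,\hat{\mathbf y}_k\rangle\qquad\text{with}\qquad\sum_{k=1}^L\Sigma^{(k)}\prod_{j=k}^{L-1}\dot F(\Sigma^{(j)}).$$
By Definition 1, the latter is the entry of $\widetilde{\mathbf H}$ at $(\mathbf x,\hat{\mathbf x})$. By (b) and (d), the two differ by at most $69L^2\mu\le\varepsilon/2$. In particular, the initial gradients have norm at most $\sqrt{2L}$. By (11), moving both parameters within the ball changes the inner product by at most $\sqrt2\,\varepsilon/4+\varepsilon^2/64\le\varepsilon/2$. $\square$

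## Appendix C: Proof of Proposition 1

Take $\mathcal S_{\boldsymbol\lambda}(r)=r$. Choose three unit vectors $\mathbf q_1,\mathbf q_2,\mathbf q_3$, each with two equal halves, at equal pairwise angles. By continuity, we can choose the angle so that their matrix $\widetilde{\mathbf H}$ is $(2-\kappa/T)\mathbf 1\mathbf 1^\top+(\kappa/T)\mathbf I$. Give $\mathbf q_j$ the reward $h_j=j/4$. For a small constant $c'$, the last $\lfloor c'T\rfloor$ rounds offer $\mathbf q_1$ and $\mathbf q_2$. The earlier rounds alternately offer two copies of $\mathbf q_2$ and two copies of $\mathbf q_3$.

**The linear model.** Consider features with exactly this Gram matrix, and suppose $\mathbf q_j$ has been played $Tp_j$ times. After rescaling coordinates, ridge regression predicts $v_0+v_j$ at $\mathbf q_j$, where $\mathbf v\in\mathbb R^4$ minimizes
$$\sum_{j=1}^3p_j(v_0+v_j-h_j)^2+\sum_{j=1}^3v_j^2+\omega v_0^2,\qquad\omega=\frac\kappa{2T-\kappa}.$$
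Let $\mathbf Q$ be the matrix of the quadratic part, and let $\mathbf e_0,\dots,\mathbf e_3$ be the standard basis. At $\mathbf q_j$ we have $T\|\boldsymbol\phi\|^2_{\mathbf U^{-1}}=\|\mathbf e_0+\mathbf e_j\|^2_{\mathbf Q^{-1}}$. For $(p_1,p_2,p_3,\omega)=(0,\frac12,\frac12,0)$, the matrix $\mathbf Q$ is positive definite, and direct computation gives:

| | prediction | $T\lVert\boldsymbol\phi\rVert^2_{\mathbf U^{-1}}$ |
|---|---|---|
| $\mathbf q_1$ | $5/8$ | $5/2$ |
| $\mathbf q_2$ | $7/12$ | $4/3$ |

For small $c'$ and $c\le c'/10$, both strict inequalities persist with fixed margins throughout the last $\lfloor c'T\rfloor$ rounds, whatever is played. The ridge solution has $\|\hat{\mathbf w}\|_{\mathbf U}\le\sqrt T$. So stopping after $J$ steps changes a prediction by at most
$$e^{-\alpha\kappa J}\|\boldsymbol\phi\|_{\mathbf U^{-1}}\|\hat{\mathbf w}\|_{\mathbf U}\le2e^{-1/c}.$$
For small $c$, the worse arm $\mathbf q_1$ thus has the larger upper confidence bound in all these rounds, for every $\gamma_t\ge0$.

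**The assumptions.** Tilt each of the $2T$ contexts slightly into its own new orthogonal direction, keeping unit norm and equal halves. Then $\boldsymbol\Sigma^{(1)}\succ0$, so $\mathbf H\succ0$ by the Schur product theorem.

Let $h$ be the minimum-norm interpolant of the three rewards in the reproducing kernel Hilbert space of the kernel defining $\mathbf H$. By (1), its squared norm is at most $(2T/\kappa)\sum_jh_j^2\le2T/\kappa$. This squared norm bounds $\mathbf h^\top\mathbf H^{-1}\mathbf h$, so $\kappa S^2\le4T$. Before tilting, $\mathbf H$ has rank 3 and trace $3T$, so $\Gamma\le3\log(1+T/\kappa)$. A small enough tilt therefore keeps $\tilde d\le4$, the rewards in $[0,1]$, and the gap in the final rounds at least $1/5$.

**The network.** The derivation of (7) holds for any arm choices, any $J$, and any smaller $\alpha$ and $\varepsilon$. By (6) and (7), the network's predictions are within $O(\varepsilon)$ of those of linear gradient descent on the stored gradients, with constants depending on the instance. These linear predictions, and the norms $\|\boldsymbol\phi\|_{\mathbf U^{-1}}$, are continuous in the rewards and in the Gram matrix of the gradients.

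There are finitely many action histories, and Lemma 1 lets $\varepsilon$ and the failure probability tend to zero as $M\to\infty$. So, for a small tilt, both strict inequalities hold for the network with probability tending to one. In that case $\mathcal R_T\ge\lfloor c'T\rfloor/5\ge cT$. $\square$
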